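# A Hambly–Lyons Theorem with Commutation Relations: Nonpositive Curvature and Canonical Forms for Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what remains of a dynamic graph after it has driven a controlled differential equation with local vector fields. Changes in distant parts of a graph act by commuting flows, so the classical uniqueness theorem for path signatures no longer describes the information that is lost. We extend that theorem to Lipschitz paths with finitely many channels, any prescribed pairs of which commute. The resulting group of signatures is a complete CAT(0) space, and two paths have the same signature exactly when a homotopy between them sweeps out area only in commuting coordinate planes. We then treat graph equations whose receptive fields move with the current adjacency matrix. For labeled nodes, a fixed initial graph, unrestricted hidden dimension and equations linear in the control increment, each set of nodes has a canonical *causal past*: the unique shortest dynamic graph, up to reparametrization, that gives those nodes the same final embeddings in every local model. It minimizes the variation of all edges simultaneously. On compact families of bounded speed, node readouts approximate exactly the continuous functions that depend only on this past.

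## 1 Introduction

Graph Neural Controlled Differential Equations (GN-CDEs), introduced by Qin, Walker, Lyons, Yan and Li [1], treat an evolving adjacency matrix as the control of a differential equation for node embeddings. Their expressivity analysis follows that of Neural CDEs [2]: a large enough model computes the signature of its control. By the theorem of Hambly and Lyons [3], the signature forgets only parametrization and tree-like backtracking, and it determines a unique shortest path.

That analysis allows any edge to act on any node. Message passing instead confines the effect of a change to a neighborhood in the current graph. Two changes with disjoint neighborhoods then commute, and their order is lost. Reordering can expose backtracking, and removing the backtracking can permit further reordering. In continuous time these effects can be nested at every scale, while the neighborhoods themselves move. It is therefore unclear whether a canonical input exists, or which part of it a given node can know.

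We answer both questions by identifying the geometry of the space of inputs. Without commutation, signatures form a real tree [4, 5]. With full commutation, they form a Euclidean space. We show that every intermediate case has nonpositive curvature. Our contributions are as follows.

- For any finite alphabet and any set of commuting pairs, we prove that the signatures of Lipschitz paths form a complete CAT(0) space, and we characterize the paths with equal signature (Theorem 1).
- We extend both statements to local GN-CDEs on labeled nodes, with receptive fields of any fixed radius in the current graph (Theorem 2).
- For these models, we construct the causal past of any set of nodes and prove that it is a complete invariant of their final embeddings (Theorem 3).
- We derive a stability bound independent of graph size, reconstruction from truncated signatures, a strict hierarchy in the radius, and an exact approximation theorem for node readouts.

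The invariances we prove hold for every local model, including models with shared weights. The converse statements allow vector fields to depend on node identities. Models that apply a nonlinearity to $d\mathbf A/dt$, such as the ReLU approximation in [1], are outside our scope.

### 1.1 Related Works

**Dynamic graph models.** Berndt et al. [10] construct permutation equivariant GN-CDEs and discuss invariance under a global time warp. The expressivity of event-based models has been studied through variants of the Weisfeiler–Leman test [11, 12]. Those results concern losses caused by anonymous nodes. The losses studied here persist when all nodes are identified.

**Uniqueness of signatures.** The theorem of [3] was extended to rough paths in [4] and has a recent elementary proof [6]. We use it as an input, in the form given by Le Donne and Züst [5]. Its connection with homotopies of rank one appears in [7], and a related factorization through trees appears in [8]. Hager and Pelizzari [9] use a quotient in which one subalphabet commutes to study expected signatures. We know of no earlier uniqueness theorem for Lipschitz paths under general commutation relations.

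**Partial commutation and curvature.** The discrete prototype of Theorem 1 is the CAT(0) cube complex of a right-angled Artin group [14]. Our removal of one letter is a form of Lazard elimination, developed under partial commutation by Duchamp and Krob [13]. The link between medians and curvature is established in [15, 16], and limits of cube complexes are used in [16, 17, 18]. Our treatment of moving receptive fields is modeled on the maps from cube complexes to right-angled Artin groups in [19, 20]. The causal past and its local computation have discrete ancestors in the work of Lamport [21] and Zielonka [22], and we use Viennot's view of traces as heaps [23]. The new step is to obtain this geometry from iterated integrals of paths in which noncommuting channels may move simultaneously and cancel infinitely often.

### 1.2 Paper organization and notations

Section 2 recalls the background. Section 3 states the results and derives their consequences. Section 4 gives examples, and Section 5 concludes. Full proofs of the three theorems are in the appendices.

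A *path* is a Lipschitz map from $[0,1]$ to a Euclidean space. Continuous paths of bounded variation are included by reparametrization. We write $X*Y$ for concatenation, $\operatorname{Var}X^\alpha$ for the variation of a coordinate, and $\ell_1(X),\ell_2(X)$ for the $\ell^1$ and Euclidean lengths.

A *homotopy* from $X$ to $Y$ is a Lipschitz map $H$ on $[0,1]^2$ such that $H(0,\cdot)=X$, $H(1,\cdot)=Y$, and $H(\cdot,0)$ and $H(\cdot,1)$ are constant. Its coordinate Jacobians are
$$J_{\alpha\beta}(H)=\partial_sH^\alpha\,\partial_tH^\beta-\partial_sH^\beta\,\partial_tH^\alpha .$$

## 2 Preliminary

### 2.1 Signatures with Commutation Relations

Let $\Sigma$ be a finite alphabet with a symmetric irreflexive relation $\perp$. A *trace* is a word modulo exchanges of adjacent letters $\alpha\perp\beta$. A letter $\alpha$ is *final* in a trace $\tau$ if $\tau=\tau'\alpha$, and $\tau'$ is then unique. Let $\mathcal U$ be the algebra of formal series $\sum_\tau\langle g,\tau\rangle\tau$.

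The *signature* of a path $X$ in $\mathbb R^\Sigma$ is $S(X)=g_1$, where
$$dg_t=g_t\sum_\alpha\alpha\,dX^\alpha_t,\qquad g_0=1. \tag{1}$$
It is the image in $\mathcal U$ of the classical signature. The following standard facts [26] therefore apply.

**(S1)** We have $S(X*Y)=S(X)S(Y)$, and reversal gives the inverse. Thus signatures form a group $\mathbb G$. For $g\in\mathbb G$,
$$\langle g,\tau\rangle\langle g,\tau'\rangle=\sum_\sigma c_\sigma\langle g,\sigma\rangle,$$
where $c_\sigma$ counts the sets $I$ of positions of $\sigma$ with $\sigma|_I=\tau$ and $\sigma|_{I^c}=\tau'$.

**(S2)** Uniformly Lipschitz paths with a common starting point have a uniformly convergent subsequence. Along it, signature coefficients and solutions of the controlled equations below converge, and lengths are lower semicontinuous.

The *lift* of $X$ from $g$ is the curve $t\mapsto gS(X|_{[0,t]})$. If it ends at $h$, we say that $X$ *joins* $g$ to $h$. For $p=1,2$, let $d_p(g,h)$ be the least $\ell_p(X)$ among such paths. The minimum exists by (S2), so $d_1$ and $d_2$ are bi-Lipschitz equivalent geodesic metrics.

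### 2.2 Trees and Nonpositive Curvature

A *real tree* is a geodesic space in which two points are joined by a unique arc. Any curve between two points visits the points of that arc in order. A connected metric space satisfying the four-point condition for tree metrics is a real tree [25, Ch. 3].

**(G1) The Hambly–Lyons theorem** ([3]; [5, Thm. 4.2]). When $\perp$ is empty, $(\mathbb G,d_2)$ is a real tree.

**(G2)** A geodesic space is *CAT(0)* if every point $y$ and constant-speed geodesic $\gamma$ satisfy
$$d(y,\gamma_t)^2\le(1-t)d(y,\gamma_0)^2+t\,d(y,\gamma_1)^2-t(1-t)d(\gamma_0,\gamma_1)^2. \tag{2}$$
It suffices to check $t=\frac12$. In such a space geodesics are unique, and the distance between two geodesics is a convex function of the parameter [24, Ch. II.1–2].

**(G3)** A *median graph* is a connected graph in which every three vertices have a unique vertex lying on a shortest path between each pair. Filling the cubes of a finite median graph with Euclidean boxes gives a CAT(0) space, for any positive edge lengths that agree on opposite sides of squares. This follows from [15] and Gromov's link condition [24, Ch. II.5].

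## 3 Methodology

### 3.1 Problem Setup

Let $\mathcal V$ be a finite set of nodes and $\mathcal C$ a finite set of channels. Each channel $a$ has a nonempty *site* $\partial a\subseteq\mathcal V$. Some channels are edge weights, whose sites are their endpoints. The others may be node attributes, edge attributes or clocks. A channel *touches* a node set $N$ if its site meets $N$.

A state $x\in\mathbb R^{\mathcal C}$ defines a current graph, consisting of the edges of nonzero weight. Fix an integer $r\ge0$. The *receptive field* $N_a(x)$ is the set of nodes within distance $r$ of $\partial a$ in this graph. Breadth-first search shows that
$$\text{whether }N_a(x)=N\text{ depends only on the channels touching }N. \tag{3}$$

A *dynamic graph* is a path $\mathbf A$ in $\mathbb R^{\mathcal C}$ starting from a fixed state $x_0$. It drives the equation
$$\mathbf Z_t=\mathbf Z_0+\sum_{a\in\mathcal C}\int_0^t f_a(\mathbf Z_s,\mathbf A_s)\,d\mathbf A^a_s,\qquad \mathbf Z_t\in\mathbb R^{\mathcal V\times D}. \tag{4}$$

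**Definition (Local model).** A *local model* consists of a dimension $D$, an initial state $\mathbf Z_0$, and smooth fields $f_a$ that are Lipschitz in $\mathbf Z$ uniformly for bounded $x$, with two properties.

1. The rows of $f_a(\mathbf Z,x)$ outside $N_a(x)$ vanish.
2. We have $f_a(\mathbf Z,x)=f_a(\mathbf Z',x')$ whenever $\mathbf Z'$ agrees with $\mathbf Z$ on $N_a(x)$ and $x'$ agrees with $x$ on the channels touching $N_a(x)$.

For example, $d\mathbf Z=d\mathbf A\,\sigma(\mathbf A\cdots\sigma(\mathbf A\mathbf Z\mathbf W_1)\cdots\mathbf W_r)$ is local when $\sigma$ is smooth and Lipschitz.

For $U\subseteq\mathcal V$, write $\mathbf A\equiv_U\mathbf B$ if the rows of $\mathbf Z_1$ indexed by $U$ agree under the two controls in every local model. Write $\equiv$ for $\equiv_{\mathcal V}$, and let $\mathbb D$ be the set of its classes. We measure the change needed to pass from one history to another by
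$$d([\mathbf A],[\mathbf B])=\inf\{\ell_2(C):\mathbf A*C\equiv\mathbf B\}.$$

### 3.2 Uniqueness under Commutation Relations

We begin with commutation relations that do not move.

**Theorem 1.** *Let $\Sigma$ be finite, and let $\perp$ be any symmetric irreflexive relation on it. Then $(\mathbb G,d_2)$ is a complete CAT(0) space. For Lipschitz paths $X,Y$ starting at $0$, the following are equivalent.*

*(a) $S(X)=S(Y)$.*

*(b) The controls $X$ and $Y$ give the same terminal value in every finite-dimensional system $dz=\sum_\alpha V_\alpha(z)\,dX^\alpha$ whose fields are smooth, Lipschitz, and satisfy $[V_\alpha,V_\beta]=0$ for $\alpha\perp\beta$.*

*(c) There is a homotopy $H$ from $X$ to $Y$ with $J_{\alpha\beta}(H)=0$ almost everywhere whenever $\alpha\not\perp\beta$.*

*Proof outline.* Eliminating a letter $\alpha$ produces a real tree $T_\alpha$ that records its uncancelled motion. A path that returns to the same point of $T_\alpha$ can be shortened by freezing $\alpha$ in between. This operation shows that $\mathbb G$ embeds in $\prod_\alpha T_\alpha$ as a subset closed under medians. Approximation by cube complexes gives the curvature bound, and geodesics supply the homotopy. The full proof is in Appendices A and B. ∎

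### 3.3 Receptive Fields that Move with the Graph

To handle (4), we label each movement by its receptive field. Take
$$\Sigma=\{(a,N):a\in\mathcal C,\ \partial a\subseteq N\subseteq\mathcal V\},\qquad (a,N)\perp(b,N')\iff N\cap N'=\emptyset, \tag{5}$$
and set
$$\tilde{\mathbf A}^{(a,N)}_t=\int_0^t\mathbf 1\{N_a(\mathbf A_s)=N\}\,d\mathbf A^a_s .$$
We call $S(\tilde{\mathbf A})$ the *local signature* of $\mathbf A$.

**Theorem 2.** *For any finite $\mathcal V,\mathcal C$, radius $r$ and initial state $x_0$, the space $(\mathbb D,d)$ is complete and CAT(0). For dynamic graphs $\mathbf A,\mathbf B$, the following are equivalent.*

*(a) $\mathbf A\equiv\mathbf B$.*

*(b) $S(\tilde{\mathbf A})=S(\tilde{\mathbf B})$.*

*(c) There is a homotopy $H$ from $\mathbf A$ to $\mathbf B$ such that, for all channels $a,b$, we have $J_{ab}(H)=0$ almost everywhere on the set where $N_a(H)\cap N_b(H)\ne\emptyset$.*

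*In (c), one can require $\ell_2(H(s,\cdot))\le(1-s)\ell_2(\mathbf A)+s\,\ell_2(\mathbf B)$ for all $s$.*

**Theorem 3 (Causal past).** *Let $U\subseteq\mathcal V$, and let $\mathbf A$ be a dynamic graph. Among all $\mathbf B\equiv_U\mathbf A$, there is a unique constant-speed dynamic graph $\mathrm{past}_U(\mathbf A)$ of least Euclidean length. It has the following properties.*

*(i) $\mathbf A\equiv_U\mathbf B$ if and only if $\mathrm{past}_U(\mathbf A)=\mathrm{past}_U(\mathbf B)$.*

*(ii) It minimizes $\operatorname{Var}\mathbf B^a$ over $\mathbf B\equiv_U\mathbf A$ for every channel $a$ simultaneously.*

*(iii) $\mathbf A\equiv\mathrm{past}_U(\mathbf A)*C$ for a path $C$ in which, at almost every time, each moving channel has a receptive field disjoint from $U$.*

*(iv) Each channel stays within its range under $\mathbf A$, and nondecreasing channels remain nondecreasing.*

*Proof outline for Theorems 2 and 3.* Local signatures form a closed convex subset of the group associated with (5). The embeddings of $U$ determine exactly a coset of the subgroup generated by motion away from $U$. This coset has a unique point nearest to the identity, and the geodesic to that point is the causal past. The full proofs are in Appendix C. ∎

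By (iv), nonnegative weights and forward clocks are preserved. If every node has a clock equal to $t$, then $\equiv$ reduces to equality among such inputs, just as time augmentation removes tree-like equivalence. The relations $\equiv_U$ for smaller $U$ can remain nontrivial.

### 3.4 Properties

Let $\mathbf A^\star=\mathrm{past}_{\mathcal V}(\mathbf A)$ and $L=\ell_2(\mathbf A^\star)$.

**Corollary 4 (Stability).** *If $\mathbf B\equiv\mathbf A$ has constant speed and length $L'$, then*
$$\sup_t|\mathbf B_t-\mathbf A^\star_t|\le\tfrac12\sqrt{L'^2-L^2}.$$

*Proof.* The initial segments of $\mathbf A^\star$ form a geodesic in $\mathbb D$. The class of $\mathbf B|_{[0,t]}$ is within $tL'$ and $(1-t)L'$ of its endpoints. By (2), its squared distance from the point at time $t$ is at most $t(1-t)(L'^2-L^2)$. The map sending a class to its final graph is 1-Lipschitz. ∎

**Corollary 5 (Reconstruction).** *Let $Y^n$ be a constant-speed path from $0$ in $\mathbb R^\Sigma$ of least Euclidean length whose signature agrees with $S(\tilde{\mathbf A})$ through degree $n$. Then $x_0^a+\sum_N (Y^n)^{(a,N)}$ converges uniformly to $(\mathbf A^\star)^a$ for every $a$.*

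*Proof.* The $Y^n$ are $L$-Lipschitz. By (S2), each subsequential limit is $L$-Lipschitz and has signature $S(\tilde{\mathbf A})$. Appendix C shows that $d_2(1,S(\tilde{\mathbf A}))=L$, so the limit lifts to the unique geodesic. ∎

### 3.5 Comparison to Alternative Models

Theorem 3 of [1] removes $\mathbf A_s$ from the vector field by storing it in the hidden state. That reduction cannot preserve locality. A local field independent of $x$ acts only within $N_a(0)=\partial a$, so it has radius zero, and each additional hop gives strictly more information.

**Corollary 6.** *For every $r\ge0$, some pair of dynamic graphs is equivalent for radius $r$ and distinguishable for radius $r+1$.*

*Proof.* Take a path graph with positive weights and two edges whose sites are at distance $2r+1$. Increase their weights by one, in the two possible orders. The local signatures are $e^\alpha e^\beta$ and $e^\beta e^\alpha$, which agree exactly when $\alpha\perp\beta$. The receptive fields are disjoint at radius $r$ and overlap at radius $r+1$. ∎

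### 3.6 Applications

The causal past determines which node prediction tasks are attainable.

**Corollary 7.** *Let $\mathcal K$ be a uniformly Lipschitz family of dynamic graphs that is compact in the uniform topology. A continuous $F:\mathcal K\to\mathbb R$ is a uniform limit of linear readouts at node $v$ of local models if and only if $F(\mathbf A)$ depends only on $\mathrm{past}_{\{v\}}(\mathbf A)$.*

*Proof.* Necessity follows from Theorem 3(i). For sufficiency, the readouts are continuous by (S2) and include the constants. Running models side by side gives sums. Adding a coordinate at $v$ governed by the product rule gives products and preserves locality. A smooth coordinatewise cutoff outside the range of the trajectories restores the Lipschitz condition. The readouts thus form an algebra that separates distinct causal pasts, and the Stone–Weierstrass theorem applies. ∎

## 4 Examples

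Take $r=0$ and the edges $a=12$, $b=23$, $c=34$. A word denotes successive unit changes of their weights.

**Concurrent changes.** The canonical form of $ac$ raises both weights simultaneously and has length $\sqrt2$. The loop $aca^{-1}c^{-1}$ is invisible to every local model, although it encloses area and is not tree-like.

**Different nodes have different pasts.** For the history $abc$, the past of node 1 is the single change $a$. The past of node 4 is the entire history. Indeed, node 4 can compute the iterated integral indexed by $abc$, which equals one. With variation at most one in each channel, this forces three complete changes in that order, and Theorem 3(iv) fixes their signs.

## 5 Conclusion

Under arbitrary pairwise commutation relations, the Hambly–Lyons tree becomes a CAT(0) space. This geometry survives when commutation is decided by receptive fields in an evolving graph. It identifies the invariances common to all local GN-CDEs and assigns each node a canonical history. We leave open the extension to rough controls and the efficient computation of the causal past from snapshots.

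---

# Supplementary Materials

**Appendix A:** Trees and Medians
**Appendix B:** Proof of Theorem 1
**Appendix C:** Proofs of Theorems 2 and 3

## Appendix A: Trees and Medians

Let $p_\alpha:\mathcal U\to\mathcal U$ be the algebra morphism that sends $\alpha$ to zero and fixes the other letters. Then $p_\alpha S(X)$ is the signature of $X$ with coordinate $\alpha$ frozen. For $\Lambda\subseteq\Sigma$, the signatures of paths using only $\Lambda$ form the subgroup
$$\mathbb G_\Lambda=\{g\in\mathbb G:p_\alpha g=g\text{ for all }\alpha\notin\Lambda\}.$$
Its cosets are closed under coefficientwise convergence in $\mathbb G$.

**Lemma 8.** *The space $(\mathbb G,d_1)$ is complete. Every Lipschitz curve $c$ in it is the lift of the path $X_t=(\langle c_t,\alpha\rangle)_\alpha$.*

*Proof.* From a Cauchy sequence, take a subsequence with summable successive distances. Concatenating shortest paths between its terms gives a path of finite length. The endpoint of its lift is the limit.

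For the second claim, join successive points $c_{j/n}$ by shortest constant-speed paths. The resulting paths are uniformly Lipschitz, converge uniformly to $X$, and have signature $c_0^{-1}c_1$. By (S2), so does $X$. The same argument applies on every subinterval. ∎

### A.1 Eliminating one letter

Fix $\alpha\in\Sigma$. Let $W_k\subset\mathcal U$ be spanned by the brackets
$$[\beta_1,[\beta_2,\dots,[\beta_{k-1},\alpha]\dots]],\qquad\beta_i\ne\alpha,$$
so that $W_1=\mathbb R\alpha$. Put $W=\prod_kW_k$. Let $\mathcal T$ be the tensor algebra on $\bigoplus_kW_k$, completed with respect to total degree.

Let $\alpha$ act on $\mathcal T$ by left tensor multiplication $L_\alpha$. Let $\beta\neq\alpha$ act by the derivation $D_\beta$ extending $w\mapsto[\beta,w]$. If $\beta\perp\beta'$, then $D_\beta$ and $D_{\beta'}$ commute. Moreover,
$$[D_\beta,L_w]=L_{[\beta,w]},$$
so $D_\beta$ commutes with $L_\alpha$ when $\beta\perp\alpha$. All these operators raise degree, and hence they define an action of $\mathcal U$. By the displayed identity, each $w\in W$ acts as $L_w$. Define
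$$\pi_\alpha(g)=g\cdot1\in\mathcal T .$$

Let $g_t$ solve (1), and put $h_t=p_\alpha g_t$. Expanding the adjoint action shows that $w_t=h_t\alpha h_t^{-1}$ belongs to $W$ and has degree-one part $\alpha$. Differentiation gives
$$d(g_th_t^{-1})=(g_th_t^{-1})\,dP_t,\qquad P_t=\int_0^tw_s\,dX^\alpha_s .$$
Since $h_t\cdot1=1$, it follows that
$$\pi_\alpha(g_t)=\sum_{j\ge0}\int_{0<t_1<\dots<t_j<t}dP_{t_1}\otimes\dots\otimes dP_{t_j}. \tag{6}$$
Thus $\pi_\alpha(g_t)$ is the classical signature of $P|_{[0,t]}$. The multiplication map $\mathcal T\to\mathcal U$ sends it to $g_th_t^{-1}$. Consequently, for $g,h\in\mathbb G$,
$$\pi_\alpha(g)=\pi_\alpha(h)\quad\Longrightarrow\quad g^{-1}h=p_\alpha(g^{-1}h). \tag{7}$$

**Lemma 9.** *There is a pseudometric $\delta_\alpha$ on $\mathbb G$ whose metric quotient $T_\alpha$ is a real tree, such that:*

*(i) $|\langle g-h,\alpha\rangle|\le\delta_\alpha(g,h)\le\operatorname{Var}X^\alpha$ whenever $X$ joins $g$ to $h$;*

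*(ii) $\delta_\alpha(g,h)=0$ if and only if $g^{-1}h\in\mathbb G_{\Sigma\setminus\{\alpha\}}$.*

*Proof.* Give $W^n=W_1\oplus\dots\oplus W_n$ a Euclidean norm, and let $\lambda$ denote the coefficient of $\alpha$. Projecting each tensor factor in (6) to $W^n$ gives a point $\pi^n(g)$ of the classical signature group of $W^n$. This group is a real tree by (G1). We also regard $\lambda$ as a function on this tree, through the first signature level.

Let $\delta^n(g,h)$ be the variation of $\lambda$ along the arc $[\pi^n(g),\pi^n(h)]$. Variation is additive along arcs, so $\delta^n$ is a pseudometric satisfying the four-point condition.

Every curve between the endpoints visits this arc in order, and a shortest path traces it. Hence $\delta^n(g,h)$ is the least value of $\operatorname{Var}(\lambda\circ Q)$ over paths $Q$ in $W^n$ with classical signature $\pi^n(g)^{-1}\pi^n(h)$. Projecting such paths gives $\delta^n\le\delta^{n+1}$. Taking the path from (6) gives the upper bound in (i), and the lower bound is immediate.

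Set $\delta_\alpha=\lim_n\delta^n$. It satisfies (i) and the four-point condition. Its quotient is path connected by (i), so it is a real tree.

The "if" part of (ii) follows from (i). Conversely, suppose that $\delta_\alpha(g,h)=0$, and fix $n$. Then $\lambda$ is constant on the arc $I=[\pi^n(g),\pi^n(h)]$. Let $X$ join $g$ to $h$, and let $c$ be the image of its lift under $\pi^n$. By (6), there is a constant $K$ such that
$$d(c_s,c_t)\le K\int_s^t|\dot X^\alpha|.$$
Let $\rho(t)$ be the arclength position of the point of $I$ nearest to $c_t$. This function is Lipschitz, with $|\dot\rho|\le K|\dot X^\alpha|$ almost everywhere.

Outside $F=\{t:c_t\in I\}$, the function $\rho$ is locally constant. On $F$, the function $X^\alpha$ is constant, so $\dot X^\alpha=0$ almost everywhere there. Thus $\rho$ is constant and $I$ is a point. This holds for every $n$, so $\pi_\alpha(g)=\pi_\alpha(h)$, and (7) applies. ∎

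Applying (i) on subintervals shows that the image of a lift in $T_\alpha$ has speed $|\dot X^\alpha|$ almost everywhere.

### A.2 Reduced paths, gates and medians

A path joining $g$ to $h$ is *reduced* if $\operatorname{Var}X^\alpha=\delta_\alpha(g,h)$ for every $\alpha$. Equivalently, its lift moves monotonically along an arc in each tree.

**Lemma 10.** *Every $\ell_1$-shortest or $\ell_2$-shortest path joining two points is reduced. In particular, $d_1=\sum_\alpha\delta_\alpha$, so $\mathbb G$ embeds in $\prod_\alpha T_\alpha$.*

*Proof.* If a path is not reduced, its lift has the same image in some $T_\alpha$ at times $s<t$, with positive $\alpha$-variation in between. By Lemma 9(ii), freezing $\alpha$ on $[s,t]$ preserves the signature. It strictly decreases both lengths. ∎

**Lemma 11 (Gates).** *Let $g\in\mathbb G$, and let $E$ be a left coset of $\mathbb G_\Lambda$. There is a point $k\in E$, called the gate, such that*
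$$d_1(g,y)=d_1(g,k)+d_1(k,y)\qquad\text{for all }y\in E.$$

*Proof.* By (S2), there is an $\ell_1$-shortest path $X$ from $g$ to $E$. Let $k$ be the endpoint of its lift. For $y\in E$, take a reduced path $Y$ from $k$ to $y$. By Lemma 9(ii), $Y$ uses only $\Lambda$. It suffices to show that $X*Y$ is reduced.

Suppose it is not. In some $T_\beta$, the arcs $[k,g]$ and $[k,y]$ share a point other than the image of $k$. Choose $g'$ on the lift of $X$ and $y'$ on the lift of $Y$ above this point. The part $X'$ of $X$ after $g'$ has positive $\beta$-variation.

Put $u=S(X')$ and $w=k^{-1}y'\in\mathbb G_\Lambda$. Since $g'^{-1}y'=uw$, Lemma 9(ii) gives $uw=p_\beta(u)p_\beta(w)$. Therefore
$$g'p_\beta(u)=y'p_\beta(w)^{-1}\in E.$$
Freezing $\beta$ throughout $X'$ gives a shorter path from $g$ to $E$, a contradiction. ∎

The *median* of three points of a tree is the center of their tripod. Medians in a product are taken coordinatewise.

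**Lemma 12.** *The subset $\mathbb G\subseteq\prod_\alpha T_\alpha$ is closed under medians.*

*Proof.* Given $g_1,g_2,g_3$, use (S2) to choose $m\in\mathbb G$ minimizing $\sum_id_1(m,g_i)$. Suppose its image in some $T_\alpha$ is not the median. Then two of the arcs $[m,g_i]$, say those with $i=1,2$, share a point $\omega$ different from the image of $m$.

By Lemma 9(ii), the fiber over $\omega$ is a coset. Let $k\neq m$ be the gate of $m$ in it. Shortest paths from $m$ to $g_1$ and $g_2$ meet this coset, so
$$d_1(k,g_i)=d_1(m,g_i)-d_1(m,k),\qquad i=1,2.$$
Moving from $m$ to $k$ increases the third distance by at most $d_1(m,k)$. The sum decreases, which is a contradiction. ∎

## Appendix B: Proof of Theorem 1

### B.1 Curvature

Completeness follows from Lemma 8. Fix $g,h,y\in\mathbb G$, and let $m$ be the midpoint of a $d_2$-geodesic from $g$ to $h$. Let $T'_\alpha$ be the finite subtree spanned by the images of $g,h,y$. Give $\Pi=\prod_\alpha T'_\alpha$ the $\ell^2$ product metric, and put $M=\mathbb G\cap\Pi$.

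By Lemmas 8, 10 and 12, $M$ is compact and closed under medians. It contains the lift of every reduced path between its points. In particular, it is connected and contains $m$. Lipschitz curves in $M$ are lifts, and their speeds in the factors are $|\dot X^\alpha|$. The intrinsic metric of $M$ is therefore $d_2$.

**A cubical approximation.** Subdivide each $T'_\alpha$ into edges of length at most $\varepsilon$, making $\Pi$ a complex of boxes. For each point of $M$, take the vertices of the smallest closed cell containing it. Let $V_\varepsilon$ be the union of these vertex sets. Let $Q_\varepsilon$ consist of all cells whose vertices belong to $V_\varepsilon$. Then $Q_\varepsilon$ is connected, contains $M$, and lies within distance $2\varepsilon\sqrt{|\Sigma|}$ of $M$.

We claim that $V_\varepsilon$ is closed under medians. In any tree,
$$d\big(\operatorname{med}(u_1,u_2,u_3),\operatorname{med}(v_1,v_2,v_3)\big)\le\max_i d(u_i,v_i). \tag{8}$$
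To see this, project onto the arc between the two medians. At least two $u_i$ project to the first endpoint and at least two $v_i$ to the second, so one index does both.

Temporarily assign length one to every subdivided edge. A vertex belongs to $V_\varepsilon$ exactly when some point of $M$ is at distance less than one from it in every factor. The claim now follows from (8) and the corresponding property of $M$.

Next, the 1-skeleton of $Q_\varepsilon$ is isometrically embedded in that of $\Pi$. Otherwise, a shortest edge path in $Q_\varepsilon$ has a subpath from $u$ to $v$ that moves in some factor and returns to its starting vertex in that factor. Apply $w\mapsto\operatorname{med}(u,w,v)$ to this subpath. The map preserves $V_\varepsilon$, fixes $u$ and $v$, sends edges to edges or vertices, and collapses all movement in that factor. This shortens the path, a contradiction.

The 1-skeleton is thus a median graph. Cubes in a product of trees are products of edges, so its cubes are exactly the cells of $Q_\varepsilon$. By (G3), the intrinsic metric $\sigma_\varepsilon$ of $Q_\varepsilon$, with the original edge lengths, is CAT(0).

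**Passage to the limit.** On $M$ we have $\sigma_\varepsilon\le d_2$. As $\varepsilon\to0$, geodesics in $Q_\varepsilon$ between two fixed points of $M$ subconverge to curves in $M$, by the Arzelà–Ascoli theorem. Lower semicontinuity of length gives $\sigma_\varepsilon\to d_2$ pointwise on $M\times M$.

Let $m_\varepsilon$ be the midpoint of $g,h$ in $Q_\varepsilon$. By (2),
$$\sigma_\varepsilon(m,m_\varepsilon)^2\le\tfrac12\sigma_\varepsilon(m,g)^2+\tfrac12\sigma_\varepsilon(m,h)^2-\tfrac14\sigma_\varepsilon(g,h)^2\longrightarrow0.$$
Apply (2) in $Q_\varepsilon$ to $y$ and $m_\varepsilon$, and pass to the limit. This gives the midpoint inequality for $y$ and $m$ in $(\mathbb G,d_2)$, which is therefore CAT(0).

### B.2 The equivalences

We use the classical curvature formula, extended to Lipschitz homotopies.

**Lemma 13.** *Let $V_a(z,x)$ be smooth fields that are Lipschitz in $z$ uniformly for bounded $x$. Put*
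$$R_{ab}=(D_zV_b)V_a-(D_zV_a)V_b+\partial_{x_a}V_b-\partial_{x_b}V_a .$$
*Let $H$ be a homotopy from $X$ to $Y$. Suppose that, for all $a,b$ and almost every $(s,t)$, either $J_{ab}(H)=0$ or $R_{ab}(\cdot,H(s,t))\equiv0$. Then $X$ and $Y$ give the same terminal value in $dz=\sum_aV_a(z,X)\,dX^a$.*

*Proof.* First consider any smooth homotopy. Let $z(s,t)$ solve the equation along $H(s,\cdot)$, and put $e=\partial_sz-\sum_aV_a\partial_sH^a$. Differentiation gives
$$\partial_te=\sum_b(D_zV_b)e\,\partial_tH^b+\sum_{a<b}R_{ab}J_{ab}(H).$$
The vector $e$ is zero at the initial time and equals $\partial_sz$ at the final time. By Gronwall's inequality, the terminal values differ by at most
$$K\iint\sum_{a<b}\sup_{|z|\le K}|R_{ab}(z,H)|\,|J_{ab}(H)|\,ds\,dt, \tag{9}$$
where $K$ is uniform over homotopies with a given starting point and Lipschitz bound.

For Lipschitz $H$, extend it by clamping both arguments to $[0,1]$, mollify, and restrict to $[-1,2]^2$. The resulting homotopies have fixed endpoints and a common Lipschitz bound. They converge uniformly, and their gradients converge almost everywhere. The bound (9) tends to zero by dominated convergence, while the terminal values converge by (S2). ∎

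Lemma 13 proves (c)⇒(b). For (b)⇒(a), apply (b) to the fields $V_\alpha(z)=z\alpha$ on each finite truncation of $\mathcal U$.

For (a)⇒(c), let $c(\cdot,t)$ be the constant-speed geodesic from $S(X|_{[0,t]})$ to $S(Y|_{[0,t]})$. By (G2), the map $c$ is Lipschitz, and
$$\operatorname{length}c(s,\cdot)\le(1-s)\ell_2(X)+s\,\ell_2(Y). \tag{10}$$
Set $H^\alpha=\langle c,\alpha\rangle$. This is a homotopy from $X$ to $Y$.

By Lemma 8, the restriction of $H$ to the boundary of any rectangle has signature $1$. For distinct $\alpha\not\perp\beta$, the trace $\alpha\beta$ contains just one word. Its coefficient gives $\oint H^\alpha dH^\beta=0$. By Stokes' theorem for Lipschitz maps, $J_{\alpha\beta}(H)$ has integral zero over every rectangle. It therefore vanishes almost everywhere. ∎

## Appendix C: Proofs of Theorems 2 and 3

We now use the alphabet (5). Define the *shadow* $x(g)\in\mathbb R^{\mathcal C}$ of $g\in\mathbb G$ by
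$$x(g)^a=x_0^a+\sum_N\langle g,(a,N)\rangle.$$
A Lipschitz curve $c$ in $\mathbb G$ is *admissible* if, for every $(a,N)$, the derivative of $\langle c_t,(a,N)\rangle$ vanishes almost everywhere on $\{t:N_a(x(c_t))\ne N\}$.

The admissible curves from $1$ are exactly the lifts of the paths $\tilde{\mathbf A}$. Along an admissible curve, at most one letter per channel moves at almost every time. The curve and its shadow thus have the same Euclidean length, and
$$\operatorname{Var}\mathbf A^a=\sum_N\operatorname{Var}\tilde{\mathbf A}^{(a,N)}. \tag{11}$$
Let $\mathbb S\subseteq\mathbb G$ be the set of local signatures.

### C.1 Convexity

**Lemma 14.** *The set $\mathbb S$ is closed and contains the lift of every reduced path between its points. Every Lipschitz curve in $\mathbb S$ is admissible.*

*Proof.* Fix $\alpha=(a,N)$ and a bounded Borel function $\varphi$ of the channels touching $N$. For any path $Y$ in $\mathbb R^\Sigma$, with lift $c$ from $1$, put
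$$q_{\alpha,\varphi}(Y)=\int_0^1\varphi(x(c_t))\,dY^\alpha_t.$$
We claim that this depends only on $S(Y)$.

If $\varphi$ is smooth and compactly supported in its variables, the integral is computed by the system on $(x,u)$ with fields
$$V_{(b,N')}=\partial_{x_b}+\mathbf 1\{(b,N')=\alpha\}\,\varphi(x)\partial_u.$$
When $(b,N')\perp\alpha$, the channel $b$ does not touch $N$, so $\partial_{x_b}\varphi=0$. The fields satisfy the required commutation relations, and Theorem 1 proves the claim for such $\varphi$. These test functions determine finite signed measures, so the claim holds for bounded Borel $\varphi$ as well.

Extending $Y$ by a reduced path now gives
$$|q_{\alpha,\varphi}(g)-q_{\alpha,\varphi}(h)|\le\|\varphi\|_\infty\,\delta_\alpha(g,h).$$
Thus $q_{\alpha,\varphi}$ is a continuous function on $T_\alpha$.

By (3), we may take $\varphi=\mathbf 1\{N_a(x)\ne N\}$. Call the resulting function $q_\alpha$. A Lipschitz curve is admissible exactly when every $q_\alpha$ is constant along it. Each $q_\alpha$ vanishes on $\mathbb S$, which proves the last assertion.

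Let $K_\alpha$ be the closure of the image of $\mathbb S$ in $T_\alpha$. It is connected, hence a subtree, and $q_\alpha$ vanishes on it. If $g\in\mathbb G\cap\prod_\alpha K_\alpha$, a reduced path from $1$ to $g$ stays in these subtrees. Its lift is therefore admissible, so $g\in\mathbb S$. We obtain
$$\mathbb S=\mathbb G\cap\prod_\alpha K_\alpha,$$
and the remaining assertions follow. ∎

By Lemma 10 and Theorem 1, $(\mathbb S,d_2)$ is a complete CAT(0) space.

### C.2 What a node can compute

Say that the letter $(a,N)$ *meets* $U$ if $N\cap U\neq\emptyset$. Let $\Lambda_U$ be the set of letters that do not meet $U$. Let $\mathcal P_U$ be the set of traces all of whose final letters meet $U$, including the empty trace. We abbreviate $\{v\}$ to $v$.

**Lemma 15.** *For $\tau\in\mathcal P_U$, the function $\langle g,\tau\rangle$ on $\mathbb G$ is a polynomial in the functions $\langle g,\sigma\rangle$ with $\sigma\in\bigcup_{v\in U}\mathcal P_v$ and $|\sigma|\le|\tau|$.*

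*Proof.* We use induction on $|U|$, the case $|U|\le1$ being immediate. Write $U=\{v\}\sqcup U'$.

Partially order the positions of a trace $\sigma$ by precedence in every representative word. Let $\sigma_v$ consist of the positions at or below some letter meeting $v$. Then $\tau=\tau_v\tau'$, with $\tau_v\in\mathcal P_v$ and $\tau'\in\mathcal P_{U'}$.

Expand $\langle g,\tau_v\rangle\langle g,\tau'\rangle$ using (S1). Consider a contributing trace $\sigma$ and a set $I$ with $\sigma|_I=\tau_v$ and $\sigma|_{I^c}=\tau'$. Each final position of $\sigma$ is final in one of these restrictions, so $\sigma\in\mathcal P_U$.

Every position of $I$ is at or below a letter meeting $v$. Hence $I\subseteq\sigma_v$ and $|\sigma_v|\ge|\tau_v|$. Equality forces $I=\sigma_v$ and $\sigma=\tau$. Consequently,
$$\langle g,\tau\rangle=\langle g,\tau_v\rangle\langle g,\tau'\rangle-\sum_{\substack{\sigma\in\mathcal P_U,\ |\sigma|=|\tau|\\|\sigma_v|>|\tau_v|}}c_\sigma\langle g,\sigma\rangle .$$
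Downward induction on $|\tau_v|$ completes the proof. ∎

**Lemma 16.** *If $\mathbf A\equiv_U\mathbf B$, then $S(\tilde{\mathbf B})^{-1}S(\tilde{\mathbf A})\in\mathbb G_{\Lambda_U}$.*

*Proof.* **A local system for the coefficients.** A nonempty $\tau\in\mathcal P_v$ has a unique final letter $\alpha=(a,N)$, because distinct final letters must commute. Write $\tau=\tau^\circ\alpha$. Every final letter of $\tau^\circ$ meets $N$, since otherwise it would also be final in $\tau$. Thus $\tau^\circ\in\mathcal P_N$, and (1) gives
$$d\langle g_t,\tau\rangle=\langle g_t,\tau^\circ\rangle\,d\tilde{\mathbf A}^\alpha_t .$$

Fix $n$, and store at each node $v$ the coefficients indexed by $\mathcal P_v$ through degree $n$, padding with zeros to a common dimension. By Lemma 15, they solve
$$d\mathbf Z=\sum_{a,N}F_{a,N}(\mathbf Z)\,\mathbf 1\{N_a(\mathbf A)=N\}\,d\mathbf A^a, \tag{12}$$
where the polynomial field $F_{a,N}$ reads and writes only rows in $N$. Apply a smooth bounded cutoff to each input coordinate, equal to the identity along the trajectories for $\mathbf A$ and $\mathbf B$. The fields are then bounded and Lipschitz.

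**Smoothing the indicators.** Let $\mathcal E_N$ be the edge-weight channels touching $N$, and put $\psi_\varepsilon(u)=u^2/(u^2+\varepsilon)$. Define
$$\theta^\varepsilon_{a,N}(x)=\sum_{E}\ \prod_{e\in E}\psi_\varepsilon(x^e)\prod_{e\in\mathcal E_N\setminus E}\big(1-\psi_\varepsilon(x^e)\big),$$
where the sum is over those $E\subseteq\mathcal E_N$ for which the radius-$r$ ball about $\partial a$, in the graph with edges $E$, equals $N$.

These functions lie in $[0,1]$. By (3), they converge pointwise to $\mathbf 1\{N_a(x)=N\}$. If $\theta^\varepsilon_{a,N}(x)\neq0$, all edges of some such $E$ are present, so $N\subseteq N_a(x)$. Together with (3), this shows that
$$f_a^\varepsilon(\mathbf Z,x)=\sum_N\theta^\varepsilon_{a,N}(x)F_{a,N}(\mathbf Z)$$
defines a local model. Its solutions converge to those of (12), by dominated convergence and Gronwall's inequality.

**Recovering the coset.** Put $g=S(\tilde{\mathbf A})$ and $h=S(\tilde{\mathbf B})$. For $v\in U$, we have shown that their coefficients agree on $\mathcal P_v$. Thus $g-h$ belongs to the left ideal $\sum_{\beta\in\Lambda_v}\mathcal U\beta$, and so does $h^{-1}g-1$.

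Let $\alpha$ meet $v$. In the action of Appendix A.1, every $\beta\in\Lambda_v$ annihilates $1$. Hence $\pi_\alpha(h^{-1}g)=1$, and (7) shows that $p_\alpha$ fixes $h^{-1}g$. This holds for every $\alpha\notin\Lambda_U$. ∎

### C.3 Proof of Theorem 2

Lemma 16 with $U=\mathcal V$ gives (a)⇒(b).

Assume (b), and take the geodesic homotopy $c$ of Appendix B.2 between the lifts of $\tilde{\mathbf A}$ and $\tilde{\mathbf B}$. By Lemma 14, it stays in $\mathbb S$, and its restrictions to horizontal and vertical lines are admissible.

Put $H=x\circ c$ and $\tilde H^\alpha=\langle c,\alpha\rangle$. By Fubini's theorem, $\nabla H^a=\nabla\tilde H^{(a,N)}$ almost everywhere on $\{N_a(H)=N\}$. Where the receptive fields of $a$ and $b$ overlap, $J_{ab}(H)$ therefore agrees almost everywhere with the Jacobian of two noncommuting coordinates of $\tilde H$, which vanishes. This proves (c), and (10) gives the length bound.

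Assume (c). If $N_a(x)\cap N_b(x)=\emptyset$, then $f_b$ reads no row written by $f_a$, and the channel $a$ does not touch $N_b(x)$. The same holds with $a$ and $b$ exchanged. All four terms of $R_{ab}(\cdot,x)$ vanish, so Lemma 13 gives (a).

The local signature thus identifies $\mathbb D$ with $\mathbb S$. Continuations of a dynamic graph correspond to admissible curves of the same length. Geodesics between points of $\mathbb S$ are admissible, so $d=d_2$ under this identification. Hence $(\mathbb D,d)$ is complete and CAT(0). ∎

### C.4 Proof of Theorem 3

Let $g=S(\tilde{\mathbf A})$ and $E=g\mathbb G_{\Lambda_U}$. We first show that
$$\mathbf B\equiv_U\mathbf A\iff S(\tilde{\mathbf B})\in E. \tag{13}$$
The forward implication is Lemma 16. Conversely, a reduced path from $g$ to $S(\tilde{\mathbf B})\in E$ uses only $\Lambda_U$, and its lift is admissible by Lemma 14. Its shadow $C$ therefore changes no row of $U$ in any local model. Theorem 2 gives $\mathbf A*C\equiv\mathbf B$, proving (13).

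Let $k$ be the gate of $1$ in $E$. It lies on the lift of a reduced path from $1$ to $g$, so $k\in\mathbb S$. For each $y\in E$, Lemmas 10 and 11 show that $[1,k]$ is an initial part of $[1,y]$ in every tree.

We claim that $d_2(1,k)<d_2(1,y)$ when $y\in E\setminus\{k\}$. Let $c$ be the $d_2$-geodesic from $1$ to $y$. By Lemma 12,
$$t\longmapsto\operatorname{med}(1,c_t,k)$$
is a curve in $\mathbb G$ from $1$ to $k$. In each tree it follows $c$ until it reaches the image of $k$, and then stops. None of its coordinate speeds exceeds the corresponding speed of $c$. At least one is smaller on a set of positive measure, because $y\ne k$. The claim follows.

Define $\mathrm{past}_U(\mathbf A)$ as the shadow of the constant-speed geodesic from $1$ to $k$. By (13), the claim, and uniqueness of geodesics, it is the unique shortest constant-speed member of the class. This also proves (i).

For (ii), use (11) and the inequalities $\delta_\alpha(1,k)\le\delta_\alpha(1,y)$ for $y\in E$. For (iii), take $C$ to be the shadow of a reduced curve from $k$ to $g$.

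For (iv), the arc $[1,k]$ in each tree lies in the image of the lift of $\tilde{\mathbf A}$. Let $I_a$ be the range of $\mathbf A^a$, and take $\varphi=\mathbf 1\{x^a\notin I_a\}$ in the proof of Lemma 14. Every $q_{(a,N),\varphi}$ vanishes on that image. Hence channel $a$ of the causal past has zero derivative almost everywhere while outside $I_a$, so it cannot leave $I_a$.

Finally, if $\mathbf A^a$ is nondecreasing, so is each $\tilde{\mathbf A}^{(a,N)}$. By Lemma 9(i), the corresponding coefficient increases at unit speed along $[1,g]$ in $T_{(a,N)}$, and hence along $[1,k]$. Summing over $N$ shows that channel $a$ of the causal past is nondecreasing. ∎
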